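# Entropy Distance of Linear Encoders, Row by Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang introduced the entropy distance of a linear encoder over a finite field, and gave upper and lower bounds on its largest value among full-rank encoders of given dimensions. A short proof of these bounds is presented, for all fields and dimensions and with the original constants. The lower bound, previously obtained by two covering estimates in an enlarged space, follows from choosing the rows of a generator matrix one at a time, in the manner of Varshamov. The same argument weakens the hypothesis of the lower bound. A short counting proof of the triangle inequality for entropy distance is also given.

**Keywords:** Entropy distance, Gilbert–Varshamov bound, greedy construction, linear encoder.

## 1 Introduction

In channel coding, a linear encoder is usually judged by its image, and above all by the minimum distance of that image (see e.g., [1]). In joint source-channel coding the inputs are not equally likely, so it also matters which input is sent to which codeword.

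Let $\mathbb F_q$ be the field with $q$ elements, and let $k,n\ge1$. A *linear encoder* is a map $\mathbf x\mapsto\mathbf{xG}$ from $\mathbb F_q^k$ to $\mathbb F_q^n$, which we identify with its $k\times n$ generator matrix $\mathbf G$. It has *full rank* if $\mathbf G$ has rank $k':=\min\{k,n\}$. Yang [2] assigned to each vector an entropy weight, the logarithm of the number of vectors with the same Hamming weight. The entropy distance of an encoder is the least total entropy weight of a nonzero input and its output. The main result of [2] (Theorems 4.2 and 4.3 there) is a pair of explicit bounds on the largest entropy distance of a full-rank encoder. They differ by less than $2+\log_q(k^2(n+1))$.

The work lies in the lower bound. Its proof in [2] pads the output space to dimension $\max\{k,n\}$, adds two coordinate subspaces to the set of forbidden vectors, and takes a maximal subspace that meets this set only in zero. A covering lemma shows that the subspace has dimension at least $k-1$. A second estimate, which accounts for points covered twice, raises this to $k$. The encoder is then recovered by projections. We know of no other proof of this exact bound in the literature. Asymptotic results of a similar kind, for a different entropy weight, were obtained by random coding (see [3, Theorem 4.1] and [4]), and suitable random matrices are studied in [5].

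Can the generator matrix be built directly? We show that it can, by checking that fewer than $q^n$ vectors are ruled out as the next row. The proof needs no auxiliary space, covering lemma or random ensemble, and it treats $k\le n$ and $k>n$ together.

The method is classical. The proof in [2] follows Gilbert [6], whereas ours follows Varshamov [7], who chose the columns of a parity-check matrix one at a time. A binary version for arbitrary sets of error patterns, sorted by their last nonzero coordinate, is given by Ryabko [8, Section IV]. Our contribution is the observation that this method, applied to input-output pairs and combined with a rank constraint, yields Yang's bound exactly and also refines it.

Section 2 explains the idea and recalls entropy distance. Section 3 proves the two bounds and the refinement, and Section 4 concludes. No result of [2] is assumed.

Throughout, vectors are rows, and $\mathbf 0$ and $\mathbf 1$ are the all-zero and all-one vectors. The *support* of $\mathbf x$ is the set of its nonzero positions, and the *weight* $\operatorname{wt}(\mathbf x)$ is the size of the support. A *monomial map* permutes the coordinates and multiplies each by a nonzero scalar. We write $1\{P\}$ for $1$ if $P$ holds and $0$ otherwise. The number of vectors of weight $j$ in $\mathbb F_q^n$ is
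$$
s_n(j):=\binom nj(q-1)^j .
$$

## 2 Motivation and Definition

Suppose that we are given a list of pairs $(\mathbf x,\mathbf y)$ with $\mathbf x\neq\mathbf 0$, and want a matrix with $\mathbf{xG}\ne\mathbf y$ for each of them. If the last nonzero coordinate of $\mathbf x$ is in position $t$, this requirement involves only the first $t$ rows of $\mathbf G$. Once the first $t-1$ rows are fixed, it excludes exactly one value of row $t$. Proportional pairs exclude the same value. A short list can therefore be avoided row by row. In our problem the list consists of the pairs that are light in the following sense.

**Definition 2.1** ([2]). The *entropy weight* of $\mathbf x\in\mathbb F_q^n$ is
$$
\mathrm h(\mathbf x):=\log_q s_n(\operatorname{wt}(\mathbf x)),
$$
and the *entropy distance* between $\mathbf x,\mathbf y\in\mathbb F_q^n$ is $\mathrm{d_E}(\mathbf x,\mathbf y):=\mathrm h(\mathbf x-\mathbf y)$.

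The only property needed for the lower bound is that $\mathrm h$ is unchanged by nonzero scalar multiplication. The upper bound uses the first of the next two propositions. The second justifies the word "distance" and is not used later.

**Proposition 2.2.** *On $\{0,\ldots,n\}$, the function $s_n$ attains its maximum at $j_0:=\lceil((q-1)n-1)/q\rceil$.*

**Proposition 2.3** (cf. [2, Proposition 2.6]). *Let $\mathbf x$, $\mathbf y$, $\mathbf x+\mathbf y\in\mathbb F_q^n$ have weights $a$, $b$, $c$, respectively.*

1. *$s_n(c)\le s_n(a)s_n(b)$.*
2. *If $0<a<n$ and $0<b<n$, then $s_n(c)\le\frac12 s_n(a)s_n(b)$.*

*Consequently, $\mathrm{d_E}$ is a metric for $q\ge3$ and a pseudometric for $q=2$.*

In [2] the inequality is proved by induction on $n$, with the factor $\max\{a,n-a,b,n-b\}/n$ on the right. That factor is $1$ when $a$ or $b$ lies in $\{0,n\}$ and is at least $1/2$ otherwise, so Proposition 2.3 implies that form too. Both propositions are proved in Appendix A.

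## 3 Entropy Distance of Linear Encoders

In this section $q$ is any prime power and $k,n$ are any positive integers.

**Definition 3.1** ([2]). The *entropy distance* of a $k\times n$ matrix $\mathbf G$ over $\mathbb F_q$ is
$$
\mathrm{d_E}(\mathbf G):=\min_{\mathbf x\in\mathbb F_q^k\setminus\{\mathbf 0\}}\bigl(\mathrm h(\mathbf x)+\mathrm h(\mathbf{xG})\bigr),
$$
where each entropy weight is taken in its own space. Its maximum over all full-rank $k\times n$ matrices is denoted by $E_q(k,n)$.

The upper bound comes from testing a single input.

**Theorem 3.2** ([2, Theorem 4.2]). *With $j_0$ as in Proposition 2.2,*
$$
E_q(k,n)\le
\begin{cases}
\log_2 s_n(j_0)&\text{if } q=2,\\
\log_q s_k(1)+\log_q s_n(j_0)&\text{otherwise.}
\end{cases}
\tag{1}
$$

*Proof.* Every output has entropy weight at most $\log_q s_n(j_0)$. For $q=2$ take the input $\mathbf 1$, whose entropy weight is zero. Otherwise take an input of weight one. ∎

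For the lower bound, define for real $\tau$
$$
I(\tau):=\bigl\{(i,j):\ 1\le i\le k,\ \ 1\{k\le n\}\le j\le n,\ \ s_k(i)s_n(j)<q^{\tau}\bigr\},
$$
$$
N(\tau):=\sum_{(i,j)\in I(\tau)}s_k(i)s_n(j).
$$

**Theorem 3.3** ([2, Theorem 4.3]). *We have $E_q(k,n)\ge\tau$ whenever*
$$
N(\tau)<(q-1)\bigl(q^n-q^{k'-1}\bigr).
\tag{2}
$$
*In particular, $E_q(k,n)\ge h_0$, where $h_0$ is the largest $\tau$ satisfying* (2).

*Proof.* Call $(\mathbf x,\mathbf y)\in\mathbb F_q^k\times\mathbb F_q^n$ *bad* if $\mathbf x\ne\mathbf 0$, $\mathrm h(\mathbf x)+\mathrm h(\mathbf y)<\tau$, and, in case $k\le n$, also $\mathbf y\ne\mathbf 0$. There are $N(\tau)$ bad pairs. Nonzero multiples of a bad pair are bad, so in exactly $N(\tau)/(q-1)$ of them the last nonzero coordinate of $\mathbf x$ equals $1$.

For $t=1,\ldots,k$ in turn, choose the row $\mathbf g_t\in\mathbb F_q^n$ of $\mathbf G$ so as to avoid

- **(a)** the vector $\mathbf y-x_1\mathbf g_1-\cdots-x_{t-1}\mathbf g_{t-1}$, for each bad pair $(\mathbf x,\mathbf y)$ with $\mathbf x=(x_1,\ldots,x_{t-1},1,0,\ldots,0)$;
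- **(b)** the span of $\mathbf g_1,\ldots,\mathbf g_{t-1}$, if $t\le k'$.

This is possible, since by (2) the number of excluded vectors is at most
$$
\frac{N(\tau)}{q-1}+q^{k'-1}<q^n .
$$

By (b), $\mathbf G$ has full rank. Suppose that $\mathrm h(\mathbf x)+\mathrm h(\mathbf{xG})<\tau$ for some $\mathbf x\ne\mathbf 0$, scaled so that its last nonzero coordinate is $x_t=1$. If $k\le n$, full rank gives $\mathbf{xG}\ne\mathbf 0$. So $(\mathbf x,\mathbf{xG})$ is bad in every case. But the vector that this pair excludes in (a) is $\mathbf g_t$ itself, a contradiction. ∎

The number $h_0$ is well defined, because $N$ is a nondecreasing left-continuous step function with $N(0)=0$, and for large $\tau$ we have $N(\tau)\ge(q^k-1)(q^n-1)$, which violates (2).

To compare the two bounds, take $\tau=n-1-\log_q(k(n+1))$. The sum $N(\tau)$ has at most $k(n+1)$ terms, each less than $q^\tau$. Hence $N(\tau)<q^{n-1}$ and (2) holds. The right side of (1) is less than $n+1+\log_q k$, since $s_n(j_0)<q^n$ and $s_k(1)<qk$. This recovers the asymptotic tightness observed in [2]:
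$$
n-1-\log_q\bigl(k(n+1)\bigr)\le h_0\le E_q(k,n)<n+1+\log_q k .
$$

The proof of Theorem 3.3 bounds the exclusions at one step by their total over all steps. Counting only those of the current step inserts a factor $i/k$ into each term of $N(\tau)$.

**Corollary 3.4.** *We have $E_q(k,n)\ge\tau$ whenever*
$$
\sum_{(i,j)\in I(\tau)}\frac ik\,s_k(i)s_n(j)<(q-1)\bigl(q^n-q^{k'-1}\bigr).
\tag{3}
$$

*Proof.* The number of vectors $(x_1,\ldots,x_{t-1},1,0,\ldots,0)$ of weight $i$ is
$$
\binom{t-1}{i-1}(q-1)^{i-1}\le\binom{k-1}{i-1}(q-1)^{i-1}=\frac ik\cdot\frac{s_k(i)}{q-1}.
$$
Under (3), rule (a) therefore still excludes fewer than $q^n-q^{k'-1}$ vectors at each step, and the same construction applies. ∎

**Example 3.5.** Take $q=2$, $k=3$, $n=7$, the parameters of the example in [2, Section 4]. Let $\tau=\log_2 35$, which is the upper bound (1). Then
$$
I(\tau)=\bigl(\{1,2\}\times\{1,6,7\}\bigr)\cup\bigl(\{3\}\times\{1,2,5,6,7\}\bigr).
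$$
The input weights $i=1,2,3$ contribute $45$, $45$, $57$ to $N(\tau)=147$. The right side of (2) is $124$, so (2) fails; in fact $h_0=\log_2 21$. A union bound over random full-rank matrices fails as well: each nonzero input has a uniformly distributed nonzero output, so the expected number of offending inputs is $147/127>1$. However, the left side of (3) is
$$
15+30+57=102<124 .
$$
Thus Corollary 3.4 gives the exact value $E_2(3,7)=\log_2 35$, which is reached in [2] by exhibiting a simplex encoder.

## 4 Conclusion

Yang's lower bound is the statement that a generator matrix can always be given one more row. Each term of (2) has a direct meaning: there are $q^n$ candidates for the row, the rank condition removes at most $q^{k'-1}$ of them, and each class of $q-1$ proportional bad pairs removes at most one more.

We have not reduced the logarithmic order of the gap between the two bounds. For Hamming distance, improvements of the Gilbert–Varshamov bound for linear codes by a factor proportional to the length have recently been obtained (see e.g., [9]). Whether those methods extend to the entropy distance of encoders is left open here.

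## Appendix A: Proofs of the Results in Section 2

*Proof of Proposition 2.2.* For $0\le j<n$, the ratio $s_n(j+1)/s_n(j)=(q-1)(n-j)/(j+1)$ exceeds $1$ exactly when $j<((q-1)n-1)/q$, that is, when $j<j_0$. ∎

The next proof starts from a double count that is standard for the valencies of an association scheme (see e.g., [10, Section 2.1]).

*Proof of Proposition 2.3.* Put $\mathbf z=\mathbf x+\mathbf y$. Let $p\ge1$ be the number of pairs $(\mathbf u,\mathbf v)$ with weights $(a,b)$ and sum $\mathbf z$. Monomial maps are linear, preserve weights, and act transitively on the vectors of weight $c$. So every vector of weight $c$ is the sum of exactly $p$ such pairs, and
$$
p\,s_n(c)\le s_n(a)s_n(b).
$$
This proves part 1, and also part 2 when $p\ge2$.

Now let $p=1$ and $0<a,b<n$. Then every monomial map fixing $\mathbf z$ fixes $\mathbf x$ and $\mathbf y$. Let $Z$ be the support of $\mathbf z$. Swapping two positions outside $Z$ fixes $\mathbf z$. For $i,j\in Z$, so does the scaled swap $(u_i,u_j)\mapsto(z_iu_j/z_j,\ z_ju_i/z_i)$. Hence the support of $\mathbf x$ contains all or none of $Z$, and all or none of its complement, and likewise for $\mathbf y$. Since $0<a,b<n$, each support is $Z$ or its complement, and $Z$ is nonempty. The two supports cover $Z$, so one of them, say that of $\mathbf x$, equals $Z$. Then $c=a$, and part 2 follows from $s_n(b)\ge n\ge2$.

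Taking logarithms in part 1 gives the triangle inequality. Symmetry and nonnegativity are immediate. Finally, $s_n(j)=1$ only if $j=0$, or if $q=2$ and $j=n$. So for $q\ge3$ distinct vectors are at positive entropy distance. ∎
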